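# Inertial method for infinite systems of split equality monotone inclusion and f-fixed point problems: sharp sampling conditions for strong convergence

Claude

*Autonomous unpublished manuscript*

**Summary**

Zegeye et al. proved strong convergence of an inertial Halpern–Tseng method for one split equality monotone inclusion and $f$-fixed point problem. We extend their theorem to consistent, possibly uncountable, families of such problems, using one member per iteration. We work in reflexive Banach spaces with strongly convex Bregman functions whose gradients are uniformly continuous on bounded sets. The inertial term is damped as in their method, and the step sizes obey a Tseng-type rule. No error bound for the intersection and no bound uniform over the family is assumed.

Let the anchoring weights satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Under independent identically distributed sampling and a measurability assumption, the iterates converge in mean square to the Bregman projection of the anchor onto the solution set. They converge strongly almost surely if $\alpha_n\log n\to0$. For countable families, stationary ergodic sampling also gives mean square convergence, and almost sure convergence if $\alpha_n$ is nonincreasing and $O(1/n)$. Among nonincreasing weights, both almost sure conditions are necessary for convergence on all problems. For countable families we also prove strong convergence along deterministic orders with unbounded gaps, under an explicit condition on the gaps.

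**KEYWORDS:** Inertial method, split equality problem, monotone inclusion, Bregman relatively $f$-nonexpansive mapping, random sampling, strong convergence

## 1 | INTRODUCTION

All Banach spaces in this paper are real. The *Bregman distance* of a convex, Gâteaux differentiable function $f:E\to\mathbb R$ is
$$D_f(y,x)=f(y)-f(x)-\langle y-x,\nabla f(x)\rangle .$$
We call $f$ *$\mu$-strongly convex*, where $\mu>0$, if $D_f(y,x)\ge\frac\mu2\|y-x\|^2$ for all $x,y$.

For $T:E\to E^*$, put $F_f(T)=\{p:Tp=\nabla f(p)\}$. Following Wega and Zegeye [21], $T$ is *Bregman relatively $f$-nonexpansive* if $F_f(T)\neq\emptyset$ and

- $D_f(p,\nabla f^*(Tx))\le D_f(p,x)$ for all $p\in F_f(T)$ and $x\in E$, where $f^*$ is the Fenchel conjugate of $f$;
- $x_k\rightharpoonup x$ and $Tx_k-\nabla f(x_k)\to0$ imply $x\in F_f(T)$.

In 2011, Moudafi [16] introduced split monotone inclusions in Hilbert spaces. In 2023, Zegeye, Zegeye, Sangago, Boikanyo and Woldeamanuel [22] studied the problem of finding $(x,w)\in E_1\times E_2$ with
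$$x\in F_f(T)\cap(A+B)^{-1}0,\qquad w\in F_g(T')\cap(A'+B')^{-1}0,\qquad Sx=Kw. \tag{1}$$
Here $A,A'$ are monotone and uniformly continuous, $B,B'$ are maximal monotone, and $S,K$ are bounded and linear. Their method combines a damped inertial step, a step for the equation $Sx=Kw$, Tseng's splitting [20] and Halpern's anchoring [12] with weights $\alpha_n$. They proved strong convergence when $f,g,f^*,g^*$ are strongly convex, the step sizes are bounded away from zero, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. In 2024, Abass et al. [1] treated a closely related problem by another Halpern method.

The method of [22] evaluates every constraint at every iteration. This is impossible when there are infinitely many constraints, and it forces the two sides of (1) to communicate at each step. Two lines of work address this difficulty for simpler problems.

The first uses deterministic orders. Bauschke [4] studied Halpern's method with finitely many mappings taken cyclically. Cegielski and Zalas [8] treated quasi-nonexpansive mappings under orders with bounded gaps. Tseng [19] allowed growing gaps for products without anchoring. Combettes [9] handled infinite families by outer approximation, which requires an auxiliary minimization at each iteration.

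The second line is probabilistic. Butnariu and Flåm [6] sought a point in almost every member of a family of convex sets, using expected projections. Nedić [17] used one random projection per iteration, in finite dimensions and under a regularity condition. In Hilbert spaces, Hermer et al. [13] and Combettes and Madariaga [10] obtained almost sure weak convergence, and strong convergence under additional assumptions. Iiduka [15] studied random Halpern-type schemes for finitely many mappings.

**Question 1.** Does the theorem of [22] remain true for an arbitrary consistent family of problems (1), with one member used per iteration and no regularity assumption? If so, how must the anchoring weights be related to the order of use?

We answer this question under assumptions (A1)–(A6) of Section 3. These require reflexivity, strongly convex $f,g$ with gradients uniformly continuous on bounded sets, a common solution, and the conditions of [22] on inertia and anchoring. The step sizes must be admissible in the sense defined there, and the random results require the measurability condition (A7).

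| Order of use | Family | Mean square convergence | Almost sure or deterministic strong convergence |
|---|---|---|---|
| i.i.d. (Theorem 1) | arbitrary | no further condition | $\alpha_n\log n\to0$ |
| deterministic (Theorem 2) | countable | not applicable | for each member, (length of a gap) × (sum of $\alpha_n$ over the gap) $\to0$ |
| stationary ergodic (Theorem 3) | countable | no further condition | $\alpha_n$ nonincreasing and $O(1/n)$ |

Theorem 1 also allows sampling laws that depend on the past and give vanishing probability to some members. Theorem 4 shows that, for nonincreasing weights, the two almost sure conditions are necessary for convergence on all problems. It also shows that the limit $0$ in the deterministic condition cannot be replaced by any positive bound.

The theorem of [22] is the case of a family with one member. Even there, we do not need strong convexity of $f^*$ and $g^*$. When that property holds, backtracking removes the lower bound on the splitting step sizes. To our knowledge, the sharp conditions in the table are new even for metric projections in Hilbert spaces.

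Several ingredients are borrowed. The descent estimate and the backtracking rule come from [20], and the Bregman form of the estimate is used in [22]. Exponential martingale bounds and the scale $o(1/\log n)$ are familiar in stochastic approximation; see Benaïm [5]. Applying the Cauchy–Schwarz inequality over a gap is standard for quasi-cyclic orders [19]. Our ergodic counterexample reflects the failure of pointwise convergence for moving averages [2]. Our deterministic counterexample uses slow rotation by projections, a device also found in Hundal [14].

## 2 | PRELIMINARIES

In this section $E$ is reflexive, $f:E\to\mathbb R$ is $\mu$-strongly convex, and $\nabla f$ is uniformly continuous on bounded sets. A mapping that is uniformly continuous on bounded sets is bounded on them. Moreover, $\nabla f$ is a bijection whose inverse $\nabla f^*$ is $1/\mu$-Lipschitz.

For a vector $x$ we write $x^*=\nabla f(x)$, so that $x^*$ determines $x$. The three-point identity is
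$$D_f(p,x)=D_f(p,y)+D_f(y,x)+\langle p-y,y^*-x^*\rangle. \tag{2}$$
If $v^*=tx^*+(1-t)y^*$, two applications of (2) give
$$D_f(p,v)=t\,[D_f(p,x)-D_f(v,x)]+(1-t)\,[D_f(p,y)-D_f(v,y)]. \tag{3}$$

**Lemma 1.** (Butnariu and Resmerita [7]) Let $\Omega\subset E$ be nonempty, closed and convex. Then $D_f(\cdot,x)$ has a unique minimizer $p=P^f_\Omega(x)$ on $\Omega$, and $\langle z-p,x^*-p^*\rangle\le0$ for all $z\in\Omega$.

Let $A:E\to E^*$ be monotone and uniformly continuous on bounded sets, and let $B:E\to2^{E^*}$ be maximal monotone.

**Lemma 2.**

(i) (Rockafellar [18]) $A+B$ is maximal monotone. Hence its zero set is closed and convex, and $y_k\rightharpoonup y$, $e_k\in(A+B)y_k$, $e_k\to0$ imply $0\in(A+B)y$.

(ii) (Combettes and Nguyen [11, Proposition 2.11]) For $\lambda>0$, $(\nabla f+\lambda B)^{-1}$ is defined on all of $E^*$. It is single-valued because $\nabla f$ is strictly monotone.

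(iii) (Wega and Zegeye [21]) If $T$ is Bregman relatively $f$-nonexpansive, then $F_f(T)$ is closed and convex.

The *Tseng step* of size $\lambda>0$ from $d\in E$ produces $y$ and $u$ by
$$y=(\nabla f+\lambda B)^{-1}(d^*-\lambda Ad),\qquad u^*=y^*-\lambda(Ay-Ad). \tag{4}$$
It follows that
$$\frac{d^*-u^*}{\lambda}=\frac{d^*-y^*}{\lambda}+Ay-Ad\in(A+B)y. \tag{5}$$
Fix $\theta\in(0,1)$. We say that $\lambda$ *passes the test* at $d$ if
$$\lambda\|Ay-Ad\|\le\theta\mu\|y-d\|. \tag{6}$$
The next lemma adapts arguments of [20].

**Lemma 3.**

(i) If $\lambda$ passes the test at $d$ and $0\in(A+B)p$, then
$$D_f(p,u)\le D_f(p,d)-(1-\theta)\,[D_f(y,d)+D_f(u,y)].$$

(ii) Suppose that $\nabla f$ is Lipschitz, $d_k\rightharpoonup d$, $\lambda_k\to0$, and $\lambda_k$ fails the test at $d_k$ for every $k$. Then $0\in(A+B)d$.

*Proof.* (i) By (2),
$$D_f(p,u)=D_f(p,d)-D_f(y,d)-D_f(u,y)+\langle p-y,d^*-u^*\rangle+\langle y-u,y^*-u^*\rangle .$$
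The first pairing is nonpositive by (5) and monotonicity. By (6), the second is at most
$$\theta\mu\|y-d\|\,\|y-u\|\le\theta\,[D_f(y,d)+D_f(u,y)].$$

(ii) Let $y_k$ be given by (4), and fix $(q,e)$ in the graph of $B$. Monotonicity of $B$ and strong monotonicity of $\nabla f$ give
$$\mu\|y_k-q\|\le\|d_k^*-q^*\|+\lambda_k\|Ad_k+e\|.$$
Thus $\{y_k\}$ is bounded. Failure of the test means that
$$\theta\mu\|y_k-d_k\|/\lambda_k<\|Ay_k-Ad_k\|.$$
The right side is bounded, so $y_k-d_k\to0$. Uniform continuity then shows that the right side tends to $0$, and hence so does the left side. Since $\nabla f$ is Lipschitz, the vectors in (5) tend to $0$. Lemma 2(i) completes the proof. □

For a finite set $J\subset\mathbb N$ write $\alpha(J)=\sum_{j\in J}\alpha_j$. Intervals of indices are intervals of integers.

**Lemma 4.** Let $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $c,c'\ge0$. Suppose that real sequences $\{\varphi_n\}$ and $\{s_n\}$ satisfy
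$$\varphi_{n+1}\le(1-\alpha_n)\varphi_n+s_n,\qquad \sum_{j=m}^n s_j\le c+c'\alpha([m,n])\qquad(n\ge m\ge N).$$
Then $\limsup\varphi_n\le c+c'$.

*Proof.* Fix $n\ge N$, and put $\tilde s_j=s_j-c'\alpha_j$ and $\omega_j=\prod_{l=j+1}^n(1-\alpha_l)$. Then
$$\varphi_{n+1}-c'\le\omega_{N-1}(\varphi_N-c')+\sum_{j=N}^n\omega_j\tilde s_j .$$
The weights $\omega_j$ increase to $\omega_n=1$. Therefore
$$\sum_{j=N}^n\omega_j\tilde s_j=\omega_N\sum_{j=N}^n\tilde s_j+\sum_{m=N+1}^n(\omega_m-\omega_{m-1})\sum_{j=m}^n\tilde s_j\le c .$$
Finally, $\omega_{N-1}\to0$ as $n\to\infty$. □

We also use the Borel–Cantelli lemmas, Birkhoff's ergodic theorem and Ville's inequality. The last states that a nonnegative supermartingale $\{Y_n\}$ with initial value $1$ satisfies $\mathbb P(\sup_nY_n\ge c)\le1/c$.

## 3 | MAIN RESULTS

The family of problems is indexed by a probability space $(I,\Sigma,Q)$. When we call $I$ countable, we mean that it is finite or countably infinite, that all its subsets are measurable, and that every point has positive mass.

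**Assumptions**

- **(A1)** $E_1,E_2$ are reflexive Banach spaces, $E_3$ is a Banach space, and $J_3$ is a selection of the normalized duality mapping of $E_3$.
- **(A2)** $f:E_1\to\mathbb R$ and $g:E_2\to\mathbb R$ are $\mu$-strongly convex, and their gradients are uniformly continuous on bounded sets.
- **(A3)** For each $i\in I$, $A_i:E_1\to E_1^*$ is monotone and uniformly continuous on bounded sets, $B_i:E_1\to2^{E_1^*}$ is maximal monotone, and $T_i:E_1\to E_1^*$ is Bregman relatively $f$-nonexpansive. The mappings $A_i',B_i',T_i'$ have the same properties relative to $E_2$ and $g$.
- **(A4)** For each $i\in I$, $S_i:E_1\to E_3$ and $K_i:E_2\to E_3$ are bounded and linear.
- **(A5)** Let $\Omega_i$ be the solution set of (1) for the data with index $i$. The set
$$\Omega=\{z\in E_1\times E_2: z\in\Omega_i\text{ for }Q\text{-almost every }i\}$$
is nonempty.
- **(A6)** The nonrandom sequences $\{\alpha_n\}\subset(0,1)$ and $\{r_n\}\subset[0,\infty)$ satisfy $\alpha_n\to0$, $r_n/\alpha_n\to0$ and $\tau_n:=\alpha_1+\dots+\alpha_n\to\infty$.

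Give $E=E_1\times E_2$ the norm $(\|x\|^2+\|w\|^2)^{1/2}$, and put
$$h(x,w)=f(x)+g(w),\qquad L_i(x,w)=S_ix-K_iw,\qquad \mathbf T_i(x,w)=(T_ix,T_i'w).$$
Section 2 applies to $h$, and we write $z^*=\nabla h(z)$ for $z\in E$. The adjoint of $L_i$ is $L_i^*$.

Each $\Omega_i$ is closed and convex by Lemma 2. So is $\Omega$, because a countable union of null sets is null. For countable $I$ we have $\Omega=\bigcap_i\Omega_i$.

**Algorithm 3.1**

**Initialization:** Choose an anchor $\bar z\in E$, points $z_0,z_1\in E$ and $\beta,\theta\in(0,1)$. Set $n=1$.

**Step 1:** Choose $\sigma_n\ge0$ with $\sigma_n\|z_n^*-z_{n-1}^*\|\le r_n$, and compute
$$a_n^*=z_n^*+\sigma_n(z_n^*-z_{n-1}^*).$$

**Step 2:** Select an index $i=i_n$, and compute
$$d_n^*=a_n^*-\gamma_nL_i^*J_3L_ia_n.$$

**Step 3:** Apply (4) to the first component of $d_n$ with the data $(f,A_i,B_i,\lambda_n)$, and to the second with $(g,A_i',B_i',\lambda_n')$. Call the resulting pairs $y_n$ and $u_n$.

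**Step 4:** Compute $v_n^*=\beta u_n^*+(1-\beta)\mathbf T_iu_n$.

**Step 5:** Compute $z_{n+1}^*=\alpha_n\bar z^*+(1-\alpha_n)v_n^*$. Increase $n$ by one and return to Step 1.

To specify the step sizes, fix numbers $\eta_i>0$, $i\in I$. Their infimum may be zero. Positive numbers $(\gamma,\lambda,\lambda')$ are *admissible at* $(i,a)$ if Steps 2 and 3, started from $a$ with index $i$, satisfy the following.

- **(S1)** If $L_ia\ne0$, then $\eta_i\le\gamma\le\mu\|L_ia\|^2/\|L_i^*J_3L_ia\|^2$.
- **(S2)** $\lambda$ passes the test (6) in the first component. In addition, either $\lambda\ge\eta_i$, or $\nabla f$ is Lipschitz and $2\lambda$ fails that test. The same holds for $\lambda'$ and $g$ in the second component.

We always require that $(\gamma_n,\lambda_n,\lambda_n')$ be admissible at $(i_n,a_n)$.

**Remark 1.** The denominator in (S1) is nonzero because $\langle a,L_i^*J_3L_ia\rangle=\|L_ia\|^2$. The upper bound in (S1) is at least $\mu/\|L_i\|^2$, so it can serve as $\gamma$. For $\lambda$, take the first of $1,\frac12,\frac14,\dots$ that passes the test. This works in either of two cases.

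- If $A_i$ is $\ell_i$-Lipschitz, the search stops at some $\lambda\ge\min\{1,\theta\mu/(2\ell_i)\}$.
- If $\nabla f$ is Lipschitz, as it is when $f^*$ is strongly convex, the search stops for every $A_i$ in (A3). Otherwise Lemma 3(ii) would show that its starting point $d$ is a zero of $A_i+B_i$. But then $y=d$, and every step size passes.

The same applies to $\lambda'$. These choices are admissible for small enough $\eta_i$, and computing them requires no knowledge of $\eta_i$, $\ell_i$ or $\|L_i\|$. The first case includes $f=\frac12\|\cdot\|^2$ on $L_p$, $1<p\le2$, which is $(p-1)$-strongly convex [3].

When Steps 2–4 lead from $a$ to $d,y,u,v$, we call
$$R=\|d-a\|+\|y-d\|+\|u-y\|+\|v-u\|$$
the *residual*. The residual of iteration $n$ is denoted by $R_n$. Put $\nu=\frac\mu8\min\{\beta,1-\theta\}$. Assumptions (A1)–(A6) are in force in Lemmas 5–8.

**Lemma 5.** If $p\in\Omega_i$ and the steps are admissible at $(i,a)$, then
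$$D_h(p,v)\le D_h(p,a)-\nu R^2.$$

*Proof.* Since $L_ip=0$, identity (2) gives
$$D_h(p,d)=D_h(p,a)-D_h(d,a)+\langle a-d,a^*-d^*\rangle-\gamma\|L_ia\|^2 .$$
The pairing is at most $\gamma^2\|L_i^*J_3L_ia\|^2/\mu$. Hence (S1) yields $D_h(p,d)\le D_h(p,a)-D_h(d,a)$.

Lemma 3(i), applied to both components, gives
$$D_h(p,u)\le D_h(p,d)-(1-\theta)[D_h(y,d)+D_h(u,y)].$$
By (3) and (A3), $D_h(p,v)\le D_h(p,u)-\beta D_h(v,u)$. Add the three inequalities and use strong convexity. The sum of the squares of the four terms of $R$ is at least $R^2/4$. □

**Lemma 6.** Fix $i\in I$. Suppose that $a_k\rightharpoonup z$ and that admissible steps at $(i,a_k)$ have residuals tending to $0$. Then $z\in\Omega_i$.

*Proof.* The corresponding points $d_k,y_k,u_k,v_k$ converge weakly to $z$. By (A2), the differences $a_k^*-d_k^*$, $d_k^*-u_k^*$ and $v_k^*-u_k^*$ tend to $0$. By (S1),
$$\eta_i\|L_ia_k\|^2\le\langle a_k,a_k^*-d_k^*\rangle\to0,$$
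so $L_iz=0$. Next, $(1-\beta)(\mathbf T_iu_k-u_k^*)=v_k^*-u_k^*\to0$, so $z\in F_f(T_i)\times F_g(T_i')$.

For the first inclusion, pass to a subsequence along which $\inf\lambda_k>0$ or $\lambda_k\to0$. In the first case, use (5) and Lemma 2(i). In the second case, (S2) shows that $\nabla f$ is Lipschitz and that $2\lambda_k$ fails the test for large $k$, so Lemma 3(ii) applies. The second inclusion is treated in the same way. □

From now on, put
$$p=P_\Omega^h(\bar z),\qquad \varphi_n=D_h(p,z_n),\qquad b(z)=\langle z-p,\bar z^*-p^*\rangle .$$
By Lemma 1, $b\le0$ on $\Omega$. Also $\|z_n-p\|^2\le2\varphi_n/\mu$.

**Lemma 7.** There are a constant $M\ge1$ and integers $N_\varepsilon$, $\varepsilon>0$, independent of the indices, the inertial parameters and the admissible steps, with the following property. If $p\in\Omega_{i_n}$ for every $n$, then
$$\|a_n-p\|\le M,\qquad \|a_t-a_n\|\le\sum_{j=n}^t(R_j+M\alpha_j)\quad(t\ge n), \tag{7}$$
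and, for $n\ge N_\varepsilon$,
$$\varphi_{n+1}\le(1-\alpha_n)\varphi_n+2\varepsilon\alpha_n+\xi_n,\qquad \xi_n:=M\alpha_n\chi_n-\frac\nu2R_n^2. \tag{8}$$
Here $\chi_n=1$ if $b(a_n)>\varepsilon$, and $\chi_n=0$ otherwise.

*Proof.* All constants below have the stated independence. Step 1 gives $\|a_n^*-z_n^*\|\le r_n$ and $\|a_n-z_n\|\le r_n/\mu$. By (2),
$$D_h(p,a_n)\le\varphi_n+r_n\|a_n-p\|\le\varphi_n+r_n\Big(\sqrt{2\varphi_n/\mu}+r_n/\mu\Big)\le\varphi_n+c_1r_n(1+\varphi_n). \tag{9}$$
Together with (3) and Lemma 5, this yields
$$\varphi_{n+1}\le(1-\alpha_n+c_1r_n)\varphi_n+\alpha_nD_h(p,\bar z)+c_1r_n .$$
This inequality bounds any fixed number of initial terms. Once $c_1r_n\le\alpha_n/2$, it gives $\varphi_{n+1}\le\max\{\varphi_n,\,2D_h(p,\bar z)+1\}$.

Thus $\varphi_n$ is uniformly bounded. By (9) and Lemma 5, so are $a_n$, $v_n$, $v_n^*$, $b(a_n)$ and $R_n$. Step 5 now gives $\|z_{n+1}-v_n\|\le c_2\alpha_n$. Hence
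$$\|a_{n+1}-a_n\|\le R_n+c_2\alpha_n+r_{n+1}/\mu .$$
Since $r_n/\alpha_n$ is bounded, (7) holds for large $M$. We also take $M$ to be an upper bound for all $b(a_n)$.

By (2), $D_h(p,\bar z)-D_h(z,\bar z)\le b(z)$ for every $z$. Thus (3) gives
$$\varphi_{n+1}\le(1-\alpha_n)D_h(p,v_n)+\alpha_nb(z_{n+1}).$$
Furthermore,
$$b(z_{n+1})\le b(a_n)+c_3(R_n+\alpha_n),\qquad c_3\alpha_nR_n\le\frac\nu4R_n^2+\frac{c_3^2\alpha_n^2}{\nu}.$$
When $\alpha_n\le\frac14$, Lemma 5 and (9) therefore give
$$\varphi_{n+1}\le(1-\alpha_n)\varphi_n+\alpha_nb(a_n)-\frac\nu2R_n^2+c_4(r_n+\alpha_n^2).$$
Finally, $b(a_n)\le\varepsilon+M\chi_n$, and $c_4(r_n+\alpha_n^2)\le\varepsilon\alpha_n$ for large $n$. □

For random indices we add a measurability assumption. Its measurability part is automatic when $I$ is countable.

- **(A7)** The initial data are nonrandom. The parameter $\sigma_n$ is a function of $(i_1,\dots,i_{n-1})$. The step sizes are functions of $(i_1,\dots,i_n)$ and are admissible for every value of these indices. All computed vectors are strongly measurable functions of the indices.

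**Theorem 1.** Assume (A1)–(A7), and let $\pi_n\in(0,1]$ be nonrandom. Suppose that the conditional law of $i_n$ given $i_1,\dots,i_{n-1}$ is given by a kernel $\kappa_n$ that is absolutely continuous with respect to $Q$ and satisfies $\kappa_n\ge\pi_nQ$. Let $\{z_n\}$ be generated by Algorithm 3.1 with admissible steps.

(i) If $\alpha_n/\pi_n\to0$, then $\mathbb E\|z_n-p\|^2\to0$.

(ii) If
$$\frac{\alpha_n\log\tau_n}{\pi_n}\to0, \tag{10}$$
then $z_n\to p$ strongly, almost surely.

In particular, for independent indices with common law $Q$, mean square convergence always holds, and almost sure strong convergence holds if $\alpha_n\log n\to0$.

*Proof.* By absolute continuity, almost surely $p\in\Omega_{i_n}$ for all $n$. Hence Lemma 7 applies. Fix $\varepsilon>0$.

We claim that there is $\delta\in(0,1)$ with the following property. If $\|a-p\|\le M$ and $b(a)>\varepsilon$, and if admissible steps at $(i,a)$ are chosen for all $i$ with a measurable residual $R(i)$, then
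$$Q\{i:R(i)\ge\delta\}\ge\delta .$$
Suppose not. Then there are such points $a^{(k)}$ and residual functions $R^{(k)}$ with $Q\{R^{(k)}\ge2^{-k}\}<2^{-k}$. By the Borel–Cantelli lemma, $R^{(k)}(i)\to0$ for almost every $i$. A subsequence of $\{a^{(k)}\}$, chosen independently of $i$, converges weakly to a point $z$ with $b(z)\ge\varepsilon$. By Lemma 6, $z\in\Omega_i$ for almost every $i$. Thus $z\in\Omega$ and $b(z)\le0$, a contradiction.

Let $\mathcal F_n$ be generated by $i_1,\dots,i_{n-1}$. Both $a_n$ and $\chi_n$ are $\mathcal F_n$-measurable. Applying the claim with the past fixed, we obtain
$$\mathbb P(R_n\ge\delta\mid\mathcal F_n)\ge\delta\pi_n\chi_n\quad\text{almost surely}. \tag{11}$$

(i) By (11),
$$\mathbb E(\xi_n\mid\mathcal F_n)\le\chi_n\Big(M\alpha_n-\frac\nu2\delta^3\pi_n\Big)\le0$$
for large $n$. Taking expectations in (8) and using Lemma 4, we get $\limsup\mathbb E\varphi_n\le2\varepsilon$. Since $\varepsilon$ is arbitrary, (i) follows.

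(ii) Put $H_m=\inf_{n\ge m}\pi_n/\alpha_n$. Since $\tau_n$ increases, (10) gives $H_m/\log\tau_m\to\infty$. Let $t=\delta H_m/(2M)$, where $m$ is so large that $e^{-t\nu\delta^2/2}\le\frac12$.

Let $n\ge m$. If $\chi_n=0$, then $\xi_n\le0$. If $\chi_n=1$, then (11) gives
$$\mathbb E(e^{t\xi_n}\mid\mathcal F_n)\le e^{tM\alpha_n}\Big(1-\frac{\delta\pi_n}2\Big)\le\exp\Big(tM\alpha_n-\frac{\delta\pi_n}{2}\Big)\le1 .$$
Hence $\exp(t\sum_{j=m}^n\xi_j)$, $n\ge m-1$, is a supermartingale. Ville's inequality yields
$$\mathbb P\Big(\sup_{n\ge m}\sum_{j=m}^n\xi_j\ge\varepsilon\Big)\le\exp\Big(-\frac{\varepsilon\delta H_m}{2M}\Big). \tag{12}$$

Let $m_k$ be the least $m$ with $\tau_m\ge k\varepsilon/M$. Then $H_{m_k}/\log k\to\infty$, so the bounds (12) are summable along $\{m_k\}$. Therefore, almost surely,
$$\sum_{j=m_k}^n\xi_j<\varepsilon\quad\text{for all large }k\text{ and all }n\ge m_k .$$

For large $m$, let $k$ be the least integer with $m_k\ge m$. Then $\tau_{m-1}\ge(k-1)\varepsilon/M$ and $\tau_{m_k-1}<k\varepsilon/M$. Thus $\alpha([m,m_k-1])\le\varepsilon/M$. Since $\xi_j\le M\alpha_j$, we conclude that, almost surely,
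$$\sum_{j=m}^n\xi_j\le2\varepsilon\quad\text{for all large }m\text{ and all }n\ge m .$$
By (8) and Lemma 4, $\limsup\varphi_n\le4\varepsilon$ almost surely. Now let $\varepsilon\to0$ along a sequence.

The last assertion follows by taking $\pi_n=1$ and noting that $\tau_n\le n$. □

We next consider orders that need not be random. Suppose that an index $i$ is used exactly at the times $t_1<t_2<\cdots$, and put $t_0=0$. The intervals $J=(t_{k-1},t_k]$ are the *$i$-gaps*, and $|J|$ denotes the number of elements of $J$. For $\rho>0$, let $W(i,\rho)$ be the union of the $i$-gaps with $|J|\,\alpha(J)>\rho$.

**Lemma 8.** Let $I_0\subset I$ be a nonempty countable set with $\bigcap_{i\in I_0}\Omega_i=\Omega$, and let $\varepsilon>0$. There are a finite set $F\subset I_0$ and a number $\rho>0$ with the following property. For every run of the algorithm in which $p\in\Omega_{i_n}$ for all $n$ and each $i\in I_0$ occurs infinitely often,
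$$\sum_{j=m}^n\xi_j\le\varepsilon+M\sum_{i\in F}\alpha\big(W(i,\rho)\cap[m,n]\big)\qquad(n\ge m\ge1). \tag{13}$$

*Proof.* We first find a nonempty finite set $F\subset I_0$ and $\delta>0$ with this property:

> (∗) Suppose that $\|a-p\|\le M$ and that, for each $i\in F$, some point within distance $\delta$ of $a$ has admissible steps for the index $i$ with residual at most $\delta$. Then $b(a)\le\varepsilon$.

If there were no such pair, take finite sets $F_k$ increasing to $I_0$ and $\delta=1/k$. The points violating (∗) have a subsequence converging weakly to some $z$ with $b(z)\ge\varepsilon$. Lemma 6 gives $z\in\Omega_i$ for every $i\in I_0$. Hence $z\in\Omega$, a contradiction.

Put $\Gamma=2M|F|/\nu$, and choose $\rho>0$ such that
$$\sqrt{\Gamma\rho}+M\rho\le\delta,\qquad 2M|F|\rho\le\varepsilon .$$
For $i\in F$, call an $i$-gap $J$

- *long* if $|J|\,\alpha(J)>\rho$;
- *active* if it is not long and $\sum_{j\in J}R_j^2>\Gamma\alpha(J)$;
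- *quiet* otherwise.

A gap that is not long has $\alpha(J)\le\rho$. For a quiet gap, the Cauchy–Schwarz inequality gives
$$\sum_{j\in J}R_j\le\sqrt{|J|\,\Gamma\alpha(J)}\le\sqrt{\Gamma\rho}.$$
Its right endpoint $t$ therefore satisfies $i_t=i$ and $R_t\le\delta$. By (7), also $\|a_t-a_j\|\le\delta$ for every $j\in J$. Hence (∗) shows that $\chi_j=0$ whenever $j$ lies in a quiet $i$-gap for every $i\in F$.

Fix $i\in F$ and an interval $[m,n]$. The active $i$-gaps contained in $[m,n]$ have total weight at most $\Gamma^{-1}\sum_{j=m}^nR_j^2$. At most two other active $i$-gaps meet $[m,n]$, and each has weight at most $\rho$. Consequently,
$$\sum_{j=m}^n\alpha_j\chi_j\le|F|\Big(\Gamma^{-1}\sum_{j=m}^nR_j^2+2\rho\Big)+\sum_{i\in F}\alpha\big(W(i,\rho)\cap[m,n]\big).$$
Multiplying by $M$ gives (13). □

Call a set $W\subset\mathbb N$ *negligible* if for every $\varepsilon>0$ there is $N$ such that
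$$\alpha(W\cap[m,n])\le\varepsilon+\varepsilon\,\alpha([m,n])\qquad(n\ge m\ge N).$$
Finite sets are negligible.

**Theorem 2.** Assume (A1)–(A6). Let $I_0\subset I$ be a nonempty countable set with $\bigcap_{i\in I_0}\Omega_i=\Omega$. Let $\{i_n\}$ be any sequence such that $\Omega\subset\Omega_{i_n}$ for all $n$ and each $i\in I_0$ occurs infinitely often. If $W(i,\rho)$ is negligible for all $i\in I_0$ and $\rho>0$, then Algorithm 3.1 with admissible steps converges strongly to $p$.

In particular, this holds if, for each $i\in I_0$,
$$|J|\,\alpha(J)\to0\quad\text{as }J\text{ runs through the }i\text{-gaps}. \tag{14}$$
No uniformity in $i$ is required.

*Proof.* Fix $\varepsilon>0$. By (13) and negligibility,
$$\sum_{j=m}^n\xi_j\le2\varepsilon+\varepsilon\,\alpha([m,n])$$
for all large $m$ and all $n\ge m$. By (8) and Lemma 4, $\limsup\varphi_n\le5\varepsilon$. Thus $z_n\to p$. Under (14), every set $W(i,\rho)$ is finite. □

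The next theorem needs neither independence nor a mixing rate.

**Theorem 3.** Assume (A1)–(A7). Let $I$ be countable, and let $\{i_n\}$ be stationary and ergodic with marginal law $Q$. Then Algorithm 3.1 with admissible steps satisfies $\mathbb E\|z_n-p\|^2\to0$. If, in addition, $\{\alpha_n\}$ is nonincreasing and $\sup_nn\alpha_n<\infty$, then $z_n\to p$ strongly, almost surely.

*Proof.* Fix $i\in I$. For $\ell\ge1$, put
$$V_\ell=\{n:\ i_j\ne i\text{ for }n\le j<n+\ell\},\qquad q_\ell=\mathbb P(1\in V_\ell).$$
By Birkhoff's theorem, almost surely $i$ occurs infinitely often and each $V_\ell$ has natural density $q_\ell$. The first fact also gives $q_\ell\to0$.

Fix $\rho>0$ and $\ell$. Since $\alpha_n\to0$, there is a nonrandom $N$ such that every $n\ge N$ in $W(i,\rho)$ lies in an $i$-gap of length greater than $2\ell$. All points of this gap except the last $\ell$ belong to $V_\ell$. Hence
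$$W(i,\rho)\cap[N,\infty)\subset V_\ell\cup(V_\ell+\ell).$$
Letting $\ell\to\infty$, we draw two conclusions. First, $\mathbb P(n\in W(i,\rho))\to0$ as $n\to\infty$. Second, almost surely all the sets $W(i,\rho)$ have natural density zero.

The set $F$ and the number $\rho$ in Lemma 8 are nonrandom. Taking expectations in (13) and using the first conclusion, we get
$$\sum_{j=m}^n\mathbb E\xi_j\le\varepsilon+\varepsilon\,\alpha([m,n])$$
for all large $m$ and all $n\ge m$. By (8) and Lemma 4, $\limsup\mathbb E\varphi_n\le4\varepsilon$. This proves mean square convergence.

Now suppose that $\{\alpha_n\}$ is nonincreasing and $n\alpha_n\le c$. Let $W$ have density zero, and put $k_j=|W\cap[1,j]|$. Given $\varepsilon'>0$, take $m$ so large that $k_j\le\varepsilon'j$ for $j\ge m$. Summation by parts gives
$$\alpha(W\cap[m,n])\le\alpha_nk_n+\sum_{j=m}^{n-1}(\alpha_j-\alpha_{j+1})k_j\le\varepsilon'\big(c+\alpha([m,n])\big).$$
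Thus $W$ is negligible. Theorem 2 therefore applies to almost every sequence of indices. □

The following theorem shows that these conditions are sharp. Its proof is given in Section 5.

**Theorem 4.** Let $\{\alpha_n\}$ satisfy (A6). In each case below, the asserted example has $E_1=E_2=E_3=\mathbb R$ and countable $I$, satisfies (A1)–(A7), and uses admissible steps.

(i) Let $\pi_n\in(0,1]$ with $\pi_n/\alpha_n$ nondecreasing. There is an example with independent indices satisfying the sampling assumption of Theorem 1, and identically distributed with law $Q$ if $\pi_n\equiv1$, for which the following hold. If $\alpha_n/\pi_n\not\to0$, then $\mathbb E\|z_n-p\|^2\not\to0$. If (10) fails, then almost surely $z_n\not\to p$.

(ii) If $\{\alpha_n\}$ is nonincreasing and $\sup_nn\alpha_n=\infty$, there is an example with stationary ergodic indices of marginal law $Q$ for which almost surely $z_n\not\to p$.

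(iii) If $\alpha_n=1/(n+1)$ and $c>0$, there is an example with a deterministic order in which every index occurs infinitely often and has $\limsup|J|\,\alpha(J)\le c$ along its gaps, but $z_n\not\to p$.

**Corollary 1.** Let $\{\alpha_n\}$ be nonincreasing and satisfy (A6). Consider all problems and admissible step rules satisfying (A1)–(A7).

(a) Almost sure strong convergence to $p$ holds for all of them under independent sampling with law $Q$ if and only if $\alpha_n\log n\to0$.

(b) It holds for all countable families under every stationary ergodic sampling with marginal law $Q$ if and only if $\sup_nn\alpha_n<\infty$.

*Proof.* We have $n\alpha_n\le\tau_n\le n$ and $\alpha_n\log\alpha_n\to0$. Hence (10) with $\pi_n=1$ is equivalent to $\alpha_n\log n\to0$. Apply Theorems 1, 3 and 4. □

## 4 | APPLICATION

### 4.1 | A Single Split Equality Problem

**Corollary 2.** Assume (A1)–(A6), and let $I$ consist of one point. Then Algorithm 3.1 with admissible steps converges strongly to $P^h_\Omega(\bar z)$.

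*Proof.* Every gap has one element, so (14) reduces to $\alpha_n\to0$. □

This contains the main theorem of [22]. The inertial rule used in the proof of that theorem gives the bound in Step 1, and the coupling steps there satisfy (S1). The splitting steps $\lambda_n$ of [22] are nonincreasing and bounded away from zero. In each component they satisfy
$$\lambda_{n+1}\|Ay_n-Ad_n\|\le\theta_0\|y_n-d_n\|\qquad\text{with }\theta_0<\mu .$$
Since $\lambda_n/\lambda_{n+1}\to1$, condition (S2) holds for large $n$ with any $\theta\in(\theta_0/\mu,1)$. Corollary 2 then applies to a tail of the sequence.

### 4.2 | Split Equality with Intermittent Coupling

Consider one problem (1), and suppose that at some iterations Step 2 is replaced by $d_n=a_n$. At those iterations, $S$, $K$ and their adjoints are not evaluated.

**Corollary 3.** Let the problem satisfy (A1)–(A6) with $\alpha_n=1/(n+1)$, and use admissible steps.

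(i) If Step 2 is performed only at times $t_1<t_2<\cdots$ with $(t_k-t_{k-1})^2/t_k\to0$, then $z_n\to P^h_\Omega(\bar z)$ strongly.

(ii) Suppose that Step 2 is performed independently with probabilities $\pi_n\in(0,\frac12]$ and that (A7) holds. If $n\pi_n/\log\log n\to\infty$, the same conclusion holds almost surely.

*Proof.* Let $Q$ be uniform on $I=\{0,1\}$. Index $1$ carries the given data, and index $0$ carries the same data with $S=K=0$. For (i), use Theorem 2 with $I_0=\{1\}$. For (ii), use Theorem 1 and $\tau_n\sim\log n$. □

For example, take $\pi_n=(\log\log n)^2/n$ for large $n$. The expected number of coupling steps among the first $n$ iterations is then $O(\log n\,(\log\log n)^2)$.

### 4.3 | Split Equality with a Continuum of Equations

Let $s_i\in E_1^*$ and $k_i\in E_2^*$. Replace the equation in (1) by
$$\langle x,s_i\rangle=\langle w,k_i\rangle\quad\text{for }Q\text{-almost every }i. \tag{15}$$
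This covers integral operators $S$ and $K$ with rows $s_i$ and $k_i$. No integrability of $\|s_i\|$ or $\|k_i\|$ is assumed, so these operators need not be bounded.

**Corollary 4.** Take $E_3=\mathbb R$, $S_i=s_i$ and $K_i=k_i$, and assume (A1)–(A7). If the indices are independent with law $Q$ and $\alpha_n\log n\to0$, then Algorithm 3.1 with admissible steps converges strongly to $P^h_\Omega(\bar z)$, almost surely. Each iteration uses one scalar equation from (15).

This is a special case of Theorem 1.

### 4.4 | Best Approximation from Random Convex Sets

**Corollary 5.** Let $E_1$, $f$ and $\{\alpha_n\}$ be as in (A1), (A2) and (A6). Let $C_i\subset E_1$ be nonempty closed convex sets such that $C=\{x:x\in C_i\text{ for almost every }i\}$ is nonempty. Fix $\bar x,x_1\in E_1$. For independent indices with law $Q$, define
$$x_{n+1}=\nabla f^*\Big(\alpha_n\nabla f(\bar x)+(1-\alpha_n)\nabla f\big(P^f_{C_{i_n}}x_n\big)\Big).$$
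Suppose that the iterates are strongly measurable functions of the indices. Then $x_n\to P_C^f(\bar x)$ in mean square. If $\alpha_n\log n\to0$, the convergence is also strong almost surely.

*Proof.* Apply Theorem 1 with $E_2=\{0\}$, $L_i=0$, $A_i=0$, $T_i=\nabla f$ and $\sigma_n=0$, taking for $B_i$ the normal cone mapping of $C_i$. □

## 5 | EXAMPLES

The three examples below prove Theorem 4. In all of them $E=\mathbb R^2$, $h=\frac12\|\cdot\|^2$, $\mu=1$ and $\sigma_n=0$. The monotone mappings are zero, and $T_i,T_i'$ are the identity.

We take $\lambda_n=\lambda_n'=1$ and $\eta_i=\frac12$. We let $\gamma_n$ be the upper bound in (S1), or $1$ if $L_{i_n}a_n=0$. For the mappings $L_i$ used below, these steps are admissible and the algorithm becomes
$$z_{n+1}=\alpha_n\bar z+(1-\alpha_n)P_{\ker L_{i_n}}z_n,$$
where $P$ denotes the orthogonal projection.

**Example 1 (proof of Theorem 4(i)).** Let $I=\{0,1\}$, $L_0=0$, $L_1(x,w)=x-w$, $\bar z=(1,-1)$ and $z_1=0$. Then $p=0$ and $z_n=(x_n,-x_n)$, where
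$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-i_n)x_n\in[0,1].$$
Consequently,
$$i_j=0\text{ for all }j\in[m,n]\quad\Longrightarrow\quad x_{n+1}\ge1-e^{-\alpha([m,n])}. \tag{16}$$
Let $Q$ be uniform, and let the indices be independent with $\mathbb P(i_n=1)=\pi_n/2$. Then $\kappa_n\ge\pi_nQ$.

If $\alpha_n/\pi_n\not\to0$, monotonicity gives $\pi_n\le c\alpha_n$ for some $c$. Therefore
$$\mathbb Ex_{n+1}\ge\mathbb Ex_n+\alpha_n\big(1-(1+c)\mathbb Ex_n\big).$$
Since $\sum\alpha_n=\infty$, this excludes $\mathbb Ex_n\to0$, and hence it excludes mean square convergence.

Suppose that (10) fails. By monotonicity, there are $c>0$ and infinitely many $N$ such that
$$\pi_j\le c\,\alpha_j\log\tau_N\qquad(j\le N).$$
Put $\varepsilon=1/(4c)$. Partition a tail of $\mathbb N$ into consecutive blocks $J$ with $\varepsilon\le\alpha(J)\le2\varepsilon$. For each of the above $N$, at least $\tau_N/(2\varepsilon)-O(1)$ blocks lie in $[1,N]$. Each of these blocks contains only the index $0$ with probability
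$$\prod_{j\in J}\Big(1-\frac{\pi_j}2\Big)\ge\exp\Big(-\sum_{j\in J}\pi_j\Big)\ge\tau_N^{-1/2}.$$
Thus the sum of these probabilities over all blocks diverges. The events are independent, so almost surely infinitely many occur. By (16), $\limsup x_n\ge1-e^{-\varepsilon}$ almost surely.

**Example 2 (proof of Theorem 4(ii)).** Keep the mappings and initial data of Example 1. For $k\ge1$, choose $N_k$ with $N_k\alpha_{N_k}\ge4^{k+1}$, and put $\ell_k=\lceil1/\alpha_{N_k}\rceil$. Then $\ell_k\to\infty$ and $N_k\ge2\cdot4^k\ell_k$.

Let $\zeta_{k,j}$, for $k\ge1$ and $j\in\mathbb Z$, be independent Bernoulli variables with means $2^{-k-1}/\ell_k$. Put $i_n=0$ if $\zeta_{k,j}=1$ for some $k$ and some $j\in(n-\ell_k,n]$. Put $i_n=1$ otherwise.

The process $\{i_n\}$ is a measurable, shift-equivariant function of an i.i.d. sequence, so it is stationary and ergodic. Let $Q$ be its marginal law. Then $0<Q(\{0\})\le\sum_k2^{-k-1}=\frac12$, so again $p=0$.

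The probability that $\zeta_{k,j}=0$ for all $j\in[1,N_k-\ell_k]$ is at most $\exp(-2^{k-1})$. Hence, almost surely, for every large $k$ the interval $[1,N_k]$ contains $\ell_k$ consecutive indices equal to $0$. Their total weight is at least $\ell_k\alpha_{N_k}\ge1$. By (16), $\limsup x_n\ge1-e^{-1}$ almost surely.

**Example 3 (proof of Theorem 4(iii)).** Let $I$ be the set of dyadic rationals in $(0,1]$, and put
$$L_i(x,w)=x\sin(2\pi i)-w\cos(2\pi i),\qquad \bar z=z_1=(1,0).$$
Then $\Omega=\{0\}$. Put $c'=c/36$, fix an integer $n_0\ge16/c'$, and let $i_n=1$ for $n\le n_0$.

After time $n_0$ the order consists of cycles. For the cycle following time $n$, let $N$ be the largest power of $2$ with $N^2\le c'n$. Thus $N\ge4$ and $N^2>c'n/4$. The cycle uses the indices $1/N,2/N,\dots,N/N$, and then uses the index $1$ another $2N$ times.

Every index occurs in all sufficiently late cycles, so each of its late gaps lies in two consecutive cycles. If these follow the times $n$ and $n'$, then $|J|\le6\sqrt{c'n'}$ and $\alpha(J)\le|J|/n$. Since $n'/n\to1$, we obtain $\limsup|J|\,\alpha(J)\le36c'=c$.

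Put $e_n=(\cos2\pi i_n,\sin2\pi i_n)$ and $X_n=n\langle z_n,e_n\rangle$. Since $\alpha_n=1/(n+1)$,
$$X_{n+1}=\langle e_n,e_{n+1}\rangle X_n+\cos(2\pi i_{n+1}),\qquad X_{n_0}=n_0 .$$
In the first $N$ steps of a cycle, the multiplier is $\cos(2\pi/N)\in[0,1]$ and the added term is at least $-1$. Each of the remaining $2N$ steps adds $1$. Hence
$$X_{n+3N}\ge\cos^N(2\pi/N)\,X_n+N,\qquad\text{where }\cos^N(2\pi/N)\ge1-20/N .$$

Let $\kappa=(3+80/c')^{-1}$. If $X_n\ge\kappa n$ at the start of a cycle, then $n/N<4N/c'$ gives
$$X_{n+3N}\ge\kappa n+N\Big(1-\frac{80\kappa}{c'}\Big)=\kappa(n+3N).$$
By induction, $\|z_n\|\ge\kappa$ at the end of every cycle. Thus $z_n\not\to0$, which completes the proof of Theorem 4. □

For the same equations and the same weights, Theorem 3 gives almost sure convergence under every stationary ergodic order in which each index has positive probability.

## 6 | CONCLUSION

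Under (A1)–(A6), with admissible steps and with (A7) in the random case, the theorem of Zegeye et al. [22] extends to infinite consistent families of split equality monotone inclusion and $f$-fixed point problems, with one member used per iteration. For nonincreasing anchoring weights, almost sure convergence on all problems holds exactly when $\alpha_n=o(1/\log n)$ under i.i.d. sampling. For countable families under all stationary ergodic samplings, it holds exactly when $\alpha_n=O(1/n)$. For deterministic orders, condition (14) suffices, and its limit $0$ cannot be replaced by a positive bound.

The results give no rate of convergence, and they retain the damping of the inertial term used in [22]. We leave open whether Theorem 3 extends to uncountable families.
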